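\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\indicator}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}
\newcommand\Mx{{\operatorname{\mathbf{M}}_x}}

\begin{document}

\title{A First Passage Proof of a Verification Theorem\\ for L\'evy-Driven Dynkin Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Aspirot, Mordecki and Sosa for a discounted Dynkin game driven by a L\'evy process, with ordered payoffs satisfying the usual integrability conditions. The theorem concerns a candidate value built from the extrema of the process and two continuous non-decreasing averaging functions, carried by disjoint half-lines. If the candidate lies between the payoffs and equals the appropriate one on each half-line, then it is the value of the game, and it is optimal to stop on entering the half-lines. We write the candidate as a difference of two integrals of Laplace transforms of first passage times. The verification then reduces to the fact that a first passage cannot come earlier when one starts to look for it later. The only probabilistic tool is the strong Markov property, applied once.
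\end{abstract}

\section{Introduction}

In a Dynkin game two players watch the same random evolution, and either of them may bring it to an end. At that moment the \emph{min} player makes a payment to the \emph{max} player, whose amount depends on who stopped. Here the evolution is a L\'evy process $X=\{X_t\colon t\geq0\}$. The payment, discounted at a rate $r>0$, is $G_1(X_t)$ if the max player stops at time $t$, and $G_2(X_t)\geq G_1(X_t)$ if the min player does. To solve the game is to find its value and a pair of stopping times from which neither player gains by deviating.

These games go back to Dynkin \cite{dynkin}, and the version with ordered payoffs to Neveu \cite{neveu}. Kifer \cite{kifer} used them to price contracts that the issuer can cancel. Ekstr\"om and Peskir \cite{ep} proved, under integrability conditions, that a value and an equilibrium exist for right-continuous, quasi-left-continuous strong Markov processes. Explicit solutions have been obtained for particular classes of processes: by Alvarez \cite{alvarez} for diffusions, by Gapeev and K\"uhn \cite{gapeev} for exponential jumps, and by Baurdoux and Kyprianou \cite{bk} for jumps of one sign.

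For general jumps, the solution of a stopping problem is often expressed through the extrema of the process. This was done for random walks by Darling et al.\ \cite{darling}, and for L\'evy processes by Mordecki \cite{mordecki} and Surya \cite{surya}. Two-sided problems with one player were treated by Mordecki and Salminen \cite{ms}, Christensen et al.\ \cite{cst}, and Mordecki and Oli\'u \cite{mo}.

Aspirot, Mordecki and Sosa \cite{ams} carried this method over to games. Their candidate for the value is $V(x)=\E_xQ_I(I)+\E_xQ_S(S)$, where $I$ and $S$ are the infimum and the supremum of $X$ up to an independent exponential time. The \emph{averaging} functions $Q_I$ and $Q_S$ are continuous and non-decreasing, and vanish respectively above $x_I$ and below $x_S$, where $x_I<x_S$. Under the integrability conditions of Section \ref{section:preliminaries}, they prove that $V$ is the value provided that $G_1\leq V\leq G_2$, with $V=G_2$ on $(-\infty,x_I]$ and $V=G_1$ on $[x_S,\infty)$. Their proof, the only one we know of, adapts a computation from \cite{mo} that restarts the running extrema and the exponential time at a stopping time. This computation is used first to evaluate the proposed strategies, and then to bound the payoff of a deviation.

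In the present note we prove the same theorem, under the same hypotheses, without that computation. Cutting the averaging functions into levels gives
\[
V(x)=\int_0^\infty\E_x e^{-rT_{\{Q_S>y\}}}\,dy-\int_0^\infty\E_x e^{-rT_{\{Q_I<-y\}}}\,dy,
\]
where $T_B$ is the entrance time of $X$ into $B$. It is therefore enough to consider one barrier at a time. If we ignore the path before a stopping time, the first passage over a barrier can only be delayed, and it is unchanged if it has not yet occurred. As long as the min player has not stopped, no barrier in the second integral has been crossed, and the same holds for the max player and the first integral. This gives the two equilibrium inequalities.

The ingredients are classical. The relation between the law of $S$ and discounted passage times is standard in fluctuation theory (see \cite{alili}, and also \cite[Example 2.3]{cst}). Exchanging a running extremum for an integral over levels is familiar from the theory of Gittins indices, see Whittle \cite{whittle}, El Karoui and Karatzas \cite{ek}, and the survey of Bank and F\"ollmer \cite{bf}. The statement for one barrier, Lemma \ref{lemma:delay} below, is a basic fact of potential theory \cite[Chapter II]{bg}. Our contribution is the reduction of the theorem to this fact. All these ingredients are proved below.

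Section \ref{section:preliminaries} fixes the notation and defines the game. Section \ref{section:main} contains the theorem, its proof, and a comparison with earlier arguments. Section \ref{section:example} displays the decomposition for Brownian motion, and Section \ref{section:conclusions} concludes.

\section{Preliminaries}\label{section:preliminaries}

We work in the setting of \cite{ams}. The process $X$ is a real L\'evy process, with c\`adl\`ag paths, relative to a filtration $(\F_t)_{t\geq0}$ that satisfies the usual conditions. Under $\P_x$, with expectation $\E_x$, it starts at $x$, and we drop the subscript when $x=0$. We write $\M$ for the set of stopping times with values in $[0,\infty]$. A rate $r>0$ is fixed. By convention $\inf\emptyset=\infty$, and any expression $e^{-r\rho}f(X_\rho)$ equals $0$ on $\{\rho=\infty\}$. With $e_r$ an exponential time of parameter $r$, independent of $X$, put
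\[
I=\inf_{0\leq t\leq e_r}X_t,\qquad S=\sup_{0\leq t\leq e_r}X_t.
\]

The strong Markov property \cite[Theorem I.32]{protter} states that, for $\rho\in\M$ and conditionally on $\{\rho<\infty\}$, the process $\{X_{\rho+t}-X_\rho\colon t\geq0\}$ is independent of $\F_\rho$ and has the law of $X$ under $\P$. Thus, for every non-negative measurable functional $F$ of the path,
\begin{equation}\label{eq:markov}
\E_x\bigl(F(X_{\rho+\cdot})\mid\F_\rho\bigr)=\E_{X_\rho}F(X)\quad\text{on }\{\rho<\infty\}.
\end{equation}

\begin{definition}[Dynkin game]\label{def:dg}
Let $G_1\leq G_2$ be continuous real functions on $\R$ such that, for $i=1,2$ and all $x$,
\begin{equation}\label{eq:ic}
\E_x\Bigl(\sup_{t\geq0}e^{-rt}|G_i(X_t)|\Bigr)<\infty,
\qquad
\lim_{t\to\infty}e^{-rt}G_i(X_t)=0\quad\P_x\text{-a.s.}
\end{equation}
When the min player uses $\sigma\in\M$ and the max player uses $\tau\in\M$, the expected payment is
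\[
\Mx(\sigma,\tau)=\E_x\left(e^{-r\tau}G_1(X_\tau)\indicator_{\{\tau\leq\sigma\}}+e^{-r\sigma}G_2(X_\sigma)\indicator_{\{\sigma<\tau\}}\right).
\]
The game has value function $V$ and optimal stopping rules $\sigma^*,\tau^*\in\M$ if, for all $x$,
\begin{equation}\label{eq:dg}
V(x)=\inf_\sigma\sup_\tau\Mx(\sigma,\tau)=\sup_\tau\inf_\sigma\Mx(\sigma,\tau)=\Mx(\sigma^*,\tau^*).
\end{equation}
\end{definition}

As in any zero-sum game, two inequalities suffice.

\begin{proposition}\label{prop:saddle}
The equalities \eqref{eq:dg} hold whenever
\begin{equation}\label{eq:saddle}
\Mx(\sigma^*,\tau)\leq V(x)\leq\Mx(\sigma,\tau^*)\quad\text{for all }\sigma,\tau\in\M.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:saddle}, $\inf_\sigma\sup_\tau\Mx\leq V(x)\leq\sup_\tau\inf_\sigma\Mx$, and the right-hand side never exceeds the left-hand side. Taking $\sigma=\sigma^*$ and $\tau=\tau^*$ in \eqref{eq:saddle} gives the last equality.
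\end{proof}

\section{Main result}\label{section:main}

The following statement is Theorem 1 of \cite{ams}.

\begin{theorem}[Aspirot, Mordecki and Sosa]\label{theorem:1}
In the game of Definition \ref{def:dg}, let $x_I<x_S$, and let $Q_I,Q_S\colon\R\to\R$ be continuous and non-decreasing, with $Q_I=0$ on $[x_I,\infty)$ and $Q_S=0$ on $(-\infty,x_S]$. Suppose that the function
\[
V(x)=\E_xQ_I(I)+\E_xQ_S(S)
\]
satisfies
\begin{gather}
V=G_2\ \text{ on }(-\infty,x_I],\qquad V=G_1\ \text{ on }[x_S,\infty),\label{eq:equal}\\
G_1\leq V\leq G_2\ \text{ on }[x_I,x_S].\label{eq:between}
\end{gather}
Then $V$ is the value function of the game, and the stopping rules
\[
\sigma^*=\inf\{t\geq0\colon X_t\leq x_I\},\qquad\tau^*=\inf\{t\geq0\colon X_t\geq x_S\}
\]
are optimal.
\end{theorem}

\begin{remark}\label{remark:1}
Write $V=V_S-V_I$, where
\[
V_S(x)=\E_xQ_S(S)=\E Q_S(x+S),\qquad V_I(x)=-\E_xQ_I(I)=-\E Q_I(x+I).
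\]
Both functions are non-negative and monotone. By \eqref{eq:equal} they are finite outside $(x_I,x_S)$, so they are finite everywhere. Also, since $G_1\leq G_2$, conditions \eqref{eq:equal} and \eqref{eq:between} give $G_1\leq V\leq G_2$ on the whole line.
\end{remark}

\subsection{Proof of Theorem \ref{theorem:1}}

For an open set $B\subset\R$ define
\[
T_B=\inf\{t\geq0\colon X_t\in B\},\qquad h_B(x)=\E_xe^{-rT_B}.
\]
By right-continuity the infimum can be taken over rational times, so $T_B$ is a measurable functional of the path. The sets we need are, for $y>0$,
\[
U_y=\{z\colon Q_S(z)>y\}\subset(x_S,\infty),\qquad D_y=\{z\colon Q_I(z)<-y\}\subset(-\infty,x_I).
\]

\begin{lemma}[Levels]\label{lemma:levels}
Under the hypotheses of Theorem \ref{theorem:1}, $h_{U_y}(x)$ and $h_{D_y}(x)$ are jointly measurable in $(x,y)$, and
\[
V_S(x)=\int_0^\infty h_{U_y}(x)\,dy,\qquad V_I(x)=\int_0^\infty h_{D_y}(x)\,dy.
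\]
\end{lemma}

\begin{proof}
As $Q_S$ is continuous and non-decreasing, $Q_S(S)>y$ if and only if $X$ visits $U_y$ during $[0,e_r]$. This event lies between $\{T_{U_y}<e_r\}$ and $\{T_{U_y}\leq e_r\}$, both of which have probability $h_{U_y}(x)$ under $\P_x$. Hence $h_{U_y}(x)=\P(Q_S(x+S)>y)$, which is jointly measurable and has integral $V_S(x)$ over $y>0$. In the same way $h_{D_y}(x)=\P(-Q_I(x+I)>y)$, with integral $V_I(x)$.
\end{proof}

\begin{lemma}[Delay]\label{lemma:delay}
For every open set $B$ and every $\rho\in\M$,
\[
\E_x\left(e^{-r\rho}h_B(X_\rho)\right)\leq h_B(x),\quad\text{with equality if }\rho\leq T_B.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:markov} with $F=e^{-rT_B}$, the left-hand side is $\E_xe^{-rT'}$, where $T'=\inf\{t\geq\rho\colon X_t\in B\}$. We always have $T'\geq T_B$, and $T'=T_B$ when $\rho\leq T_B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:1}]
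Apply Lemma \ref{lemma:delay} to $U_y$ and $D_y$, noting that $\tau^*\leq T_{U_y}$ and $\sigma^*\leq T_{D_y}$, and integrate over $y>0$. By Lemma \ref{lemma:levels} and Tonelli's theorem, for every $\rho\in\M$,
\begin{align}
\E_x\left(e^{-r\rho}V_S(X_\rho)\right)&\leq V_S(x),\quad\text{with equality if }\rho\leq\tau^*,\label{eq:up}\\
\E_x\left(e^{-r\rho}V_I(X_\rho)\right)&\leq V_I(x),\quad\text{with equality if }\rho\leq\sigma^*.\label{eq:down}
\end{align}
By Remark \ref{remark:1}, all these quantities are finite, and $G_1\leq V\leq G_2$ on $\R$.

Let $\tau\in\M$ be played against $\sigma^*$, so that the game ends at $\rho=\sigma^*\wedge\tau$. Nothing is paid if $\rho=\infty$. Otherwise the payment is $G_1(X_\rho)\leq V(X_\rho)$ when $\tau\leq\sigma^*$. When $\sigma^*<\tau$ it is $G_2(X_\rho)=V(X_\rho)$, because $X_{\sigma^*}\leq x_I$ by right-continuity. Using the equality in \eqref{eq:down} and then the inequality in \eqref{eq:up},
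\[
\Mx(\sigma^*,\tau)\leq\E_x\left(e^{-r\rho}V(X_\rho)\right)=\E_x\left(e^{-r\rho}V_S(X_\rho)\right)-V_I(x)\leq V(x).
\]
Now let $\sigma\in\M$ be played against $\tau^*$, and put $\rho=\sigma\wedge\tau^*$. On $\{\rho<\infty\}$ the payment is $G_2(X_\rho)\geq V(X_\rho)$ when $\sigma<\tau^*$. When $\tau^*\leq\sigma$ it is $G_1(X_\rho)=V(X_\rho)$, because $X_{\tau^*}\geq x_S$. Using the equality in \eqref{eq:up} and then the inequality in \eqref{eq:down},
\[
\Mx(\sigma,\tau^*)\geq\E_x\left(e^{-r\rho}V(X_\rho)\right)=V_S(x)-\E_x\left(e^{-r\rho}V_I(X_\rho)\right)\geq V(x).
\]
This is \eqref{eq:saddle}, and Proposition \ref{prop:saddle} completes the proof.
\end{proof}

\subsection{Comparison with earlier arguments}

The final comparison of the payment with $V(X_\rho)$ is the usual last step of a verification, and is the same as in \cite{ams}. The savings are in what precedes it.

First, the running extrema are never restarted. In \cite[Lemmas 1 and 2]{ams} they are split at a stopping time, integrated against the exponential density, shifted in time, and identified with the extrema of a new copy of the process. Here $I$, $S$ and $e_r$ are eliminated in Lemma \ref{lemma:levels}, before any strategy appears. What remains is the comparison of the two times $T'$ and $T_B$.

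Second, $\Mx(\sigma^*,\tau^*)$ is not computed separately, so \cite[Lemma 1]{ams} has no counterpart. This saving comes from Proposition \ref{prop:saddle}, and does not depend on the decomposition into levels. We also do not need $\sigma^*\wedge\tau^*$ to be finite, a property that \cite{ams} derives from the long-time behavior of L\'evy processes. The limit in \eqref{eq:ic} is not used either.

Third, no martingale theory is brought in to replace these steps. The inequalities in \eqref{eq:up} and \eqref{eq:down} could be obtained as in \cite{cst,mo}, from the fact that expected suprema are excessive functions (F\"ollmer and Knispel \cite{fk}). That route relies on the right-continuity of excessive functions along the paths and on optional sampling, and in both papers the case of equality takes a separate computation. Lemma \ref{lemma:delay} gives the inequality and the equality together.

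\section{Brownian motion with affine payoff}\label{section:example}

In financial terms, $h_B(x)$ is the expected discounted payment of a perpetual \emph{one-touch} contract, which pays one unit at time $T_B$. Lemma \ref{lemma:levels} describes $V$ as a fixed portfolio, long in such contracts with barriers above $x_S$ and short in those with barriers below $x_I$. As an illustration, we write down this portfolio for the symmetric game solved in \cite[Section 4.1]{ams}.

Let $X$ be a standard Brownian motion, and take $G_1(x)=x-\delta$ and $G_2(x)=x+\delta$ with $\delta>0$. Conditions \eqref{eq:ic} hold, since $\E\sup_{t\leq n}|X_t|\leq2\sqrt n$ and $X_t/t\to0$. With $\gamma=\sqrt{2r}$ we have $h_{(a,\infty)}(x)=e^{-\gamma(a-x)^+}$. Let $b$ be the unique positive root of
\[
b-\frac{\tanh(\gamma b)}{\gamma}=\delta,\qquad\text{and put}\qquad C=\frac1{2\gamma\cosh(\gamma b)}.
\]
Give the barrier $a\geq b$ the weight $w(a)=1-2\gamma Ce^{-\gamma a}>0$. That is, take $x_S=-x_I=b$ and
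\[
Q_S(x)=\int_b^{x\vee b}w(a)\,da,\qquad Q_I(x)=-Q_S(-x).
\]
The substitution $y=Q_S(a)$ in Lemma \ref{lemma:levels} gives
\[
V_S(x)=\int_b^\infty e^{-\gamma(a-x)^+}w(a)\,da=
\begin{cases}
Ce^{\gamma x},&x\leq b,\\
x-\delta+Ce^{-\gamma x},&x\geq b,
\end{cases}
\]
and $V_I(x)=V_S(-x)$ by symmetry. Hence \eqref{eq:equal} holds, and $V(x)=2C\sinh(\gamma x)$ on $[-b,b]$. On this interval $x-V(x)$ has derivative $1-\cosh(\gamma x)/\cosh(\gamma b)\geq0$, so it increases from $-\delta$ to $\delta$. This is \eqref{eq:between}, and Theorem \ref{theorem:1} applies. For $r=\delta=1$ we get $b\approx1.6955$, the threshold reported in \cite{ams}.

\section{Conclusions}\label{section:conclusions}

The candidate value of Aspirot, Mordecki and Sosa is a difference of two integrals of Laplace transforms of first passage times. Each player's stopping rule ends the game no later than the first crossing of a barrier on that player's side. The corresponding integral therefore keeps its discounted mean, while the discounted mean of the other one can only decrease, whatever the opponent does. Under the hypotheses of Theorem \ref{theorem:1} this proves optimality for every L\'evy process, with no information on its jumps or overshoots. Finding the averaging functions for given payoffs remains a separate problem.

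\end{document}
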